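# ORDER BARRIERS FOR RUNGE–KUTTA PATH-FOLLOWING IN STRONGLY REGULAR DIFFERENTIAL GENERALIZED EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cibulka, Dontchev, Krastanov and Veliov proved first-order convergence of an Euler–Newton scheme for strongly regular differential generalized equations. They suggested that Runge–Kutta schemes should be more accurate when the solution is smooth. We determine the exact worst-case order of every Runge–Kutta scheme over strongly regular problems of arbitrary dimension with $C^\infty$ solutions. The classical fourth-order scheme has order two, and no $s$-stage scheme has order above $s+1$. The least number of stages of an explicit scheme of order $p$ is $p^2/2-\Theta(p^{3/2})$, although about $p^2/4$ stages suffice for smooth differential equations. The lower bound already holds for complementarity systems with polynomial data and polynomial solutions. The upper bound is attained by a path-following procedure that solves one linearized generalized equation per stage.

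**Key Words.** differential generalized equation, strong metric regularity, path-following, Runge–Kutta scheme, order barrier.

**AMS Subject Classification (2020):** 49J53, 49J40, 65L06, 65L20, 65D32.

## 1. Introduction

Given $T>0$, consider the problem of finding $x:[0,T]\to\mathbb R^m$ and $u:[0,T]\to\mathbb R^n$ such that

$$\dot x(t)=g(x(t),u(t)),\qquad x(0)=0,\tag{1}$$

$$f(x(t),u(t))+F(u(t))\ni0\qquad\text{for all }t\in[0,T].\tag{2}$$

Here $f$ and $g$ are twice continuously differentiable and $F$ is a set-valued mapping. This model was introduced in [3] under the name *differential generalized equation* (DGE). When $F$ is a normal cone mapping, it is a differential variational inequality [12].

A very special case is the *polynomial complementarity system*

$$\dot x=g_0(x)+Bu,\quad x(0)=0,\qquad 0\le u\perp Lu-f_0(x)\ge0,\tag{3}$$

where $f_0,g_0$ are polynomial mappings, $B,L$ are constant matrices, and $L$ is lower triangular with unit diagonal. It corresponds to $F=N_{\mathbb R^n_+}$.

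Recall that a mapping is *strongly metrically regular* at $\bar u$ for $0$ if its inverse has a single-valued Lipschitz localization around $0$ for $\bar u$. We call $(\bar x,\bar u)$ a *smooth regular solution* of (1)–(2) if it is of class $C^\infty$ on $[0,T]$ and $f(\bar x(t),\cdot)+F$ is strongly metrically regular at $\bar u(t)$ for $0$ for each $t$. For (3) the regularity is automatic, since $L+N_{\mathbb R^n_+}$ is inverted by forward substitution. We use Robinson's theorem [14] in the following form, see [8, Theorem 5F.4].

**Theorem 1.** *Let $f(\bar x,\cdot)+F$ be strongly metrically regular at $\bar u$ for $0$. Then $x\mapsto\{u\mid f(x,u)+F(u)\ni0\}$ has a single-valued Lipschitz localization around $\bar x$ for $\bar u$.*

Theorem 20 of [3] gives the error $O(h)$ for an Euler step for (1) followed by a Newton step for (2). The remark after it proposes to gain accuracy, when $\bar u$ is smoother, by a Runge–Kutta scheme with an adjusted Newton iteration, and leaves this open. A scheme with error $O(h^2)$ was later given in [4]. We know of no higher order established for DGEs. Our aim is to find how far this proposal can be carried, and at what cost.

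An $s$-stage *Runge–Kutta scheme* is given by fixed real numbers $a_{ij}$ and $b_i$ with $\sum_ib_i=1$. Its *abscissae* are $c_i=\sum_ja_{ij}$, and it is *explicit* if $a_{ij}=0$ for $j\ge i$. A step of length $h$ takes $x$ to $x^+$, where

$$X_i=x+h\sum_ja_{ij}g(X_j,U_j),\quad f(X_i,U_i)+F(U_i)\ni0,\quad x^+=x+h\sum_ib_ig(X_i,U_i).\tag{4}$$

These relations are solved near the reference solution, see Section 2. If some $c_i$ lies outside $[0,1]$, we also require of a smooth regular solution that it extend to a neighborhood of $[0,T]$ with $\bar x\in C^\infty$ and $\bar u$ continuous. The *local error* is $\Delta(t,h)=x^+-\bar x(t+h)$, where the step starts from $x=\bar x(t)$.

**Definition 2.** The *DGE order* of a scheme is the largest integer $p$ such that $\Delta(t,h)=O(h^{p+1})$, uniformly in $t\in[0,T-h]$, for every smooth regular solution of every DGE. By $s(p)$ we denote the least number of stages of an explicit scheme of DGE order at least $p$.

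The main results are as follows. Sections 2 and 3 characterize the DGE order by finitely many conditions on the coefficients. They show that it equals the worst-case order of convergence on arbitrary grids, and that it is unchanged if only systems (3) with polynomial solutions are admitted in Definition 2. Section 4 proves the barrier $p\le s+1$ for all schemes, and the first inequality in

$$\frac{p^2}2-\frac2{\sqrt3}\,p^{3/2}\ \le\ s(p)\ \le\ \frac{p^2}2-\frac{2\sqrt2}3\,p^{3/2}+O(p).\tag{5}$$

Section 5 proves the second inequality by constructing Runge–Kutta–Newton procedures of every order. It ends with a simple example.

Throughout, $\mathbb B_a(x)$ is a closed ball, $[a]_+=\max\{a,0\}$, and $\mathbf 1_K$ is the indicator of $K$. The letter $C$ denotes constants independent of the time and the step length.

## 2. Order conditions

Fix a smooth regular solution. We first eliminate the control.

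**Lemma 3.** *There are $a,\rho,\lambda>0$ such that, for $t\in[0,T]$ and $x\in\mathbb B_\rho(\bar x(t))$, the inclusion $f(x,u)+F(u)\ni0$ has a unique solution $S_t(x)$ in $\mathbb B_a(\bar u(t))$. The functions $S_t$ and $\Phi_t:=g(\cdot,S_t(\cdot))$ are Lipschitz with constant $\lambda$.*

*Proof.* For each $t_*$, Theorem 1 gives a Lipschitz localization relative to two balls centered at $\bar x(t_*)$ and $\bar u(t_*)$. For $t$ near $t_*$, the points $\bar x(t)$ and $\bar u(t)$ lie in the balls of half the radii, and the localization maps the first to the second. Cover $[0,T]$ by finitely many such neighborhoods. Take $a$ smaller than all the halved radii, $\lambda\ge1$ larger than the Lipschitz constants of the localizations and of the corresponding vector fields, and $\rho=a/\lambda$. ∎

Thus (4) is the Runge–Kutta step for $\Phi_t$. By uniqueness in Lemma 3, $\dot{\bar x}(t')=\Phi_t(\bar x(t'))$ whenever $|t'-t|$ is below a fixed threshold. For small $h$ and $x\in\mathbb B_{\rho/2}(\bar x(t))$, the contraction principle gives unique stages $X_i\in\mathbb B_\rho(\bar x(t))$. They satisfy $X_i=x+O(h)$, and $x\mapsto x^+$ has Lipschitz constant $1+Ch$. On a grid with steps $h_k=t_{k+1}-t_k$, the errors $e_k=x_k-\bar x(t_k)$ therefore satisfy

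$$\|e_{k+1}-\Delta(t_k,h_k)\|\le(1+Ch_k)\|e_k\|\tag{6}$$

as long as $\|e_k\|\le\rho/2$. We start from $x_0=0$ and call $\max_k\|e_k\|$ the *grid error*. The error of $u_k=S_{t_k}(x_k)$ is at most $\lambda\|e_k\|$.

The field $\Phi_t$ is only Lipschitz, however smooth the solution is. Errors of two stages can then be relied on to cancel only if the stages nearly coincide. The following construction records when this happens. Put

$$\delta_l(i)=\sum_ja_{ij}(c_j-c_i)^l-\int_0^{c_i}(\xi-c_i)^l\,d\xi,\qquad a_i(K)=\sum_{j\in K}a_{ij},\qquad b(K)=\sum_{j\in K}b_j.$$

Note that $\delta_0(i)=0$. For $q=1,2,\dots$ define recursively:

- the *signature* $\sigma_q(i)$, which is the vector with entries $\delta_l(i)$ and $a_i(K)$, where $1\le l<q$ and $K\in\mathcal K_l$;
- the set $G_q=\{i\mid\sigma_q(i)=0\}$;
- the partition $\mathcal K_q$ of $\{1,\dots,s\}\setminus G_q$ into the level sets of $i\mapsto(c_i,\sigma_q(i))$, called *blocks*.

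The signature $\sigma_1$ is empty, so $G_1=\{1,\dots,s\}$ and $\mathcal K_1=\emptyset$. Clearly $G_1\supset G_2\supset\cdots$. The order conditions are

$$\sum_ib_ic_i^l=\frac1{l+1}\quad(0\le l<p),\qquad b(K)=0\quad(K\in\mathcal K_l,\ 1\le l<p).\tag{$C_p$}$$

**Theorem 4.** *For a Runge–Kutta scheme and an integer $p\ge1$, the following are equivalent:*

(i) *condition $(C_p)$ holds;*

(ii) *the DGE order is at least $p$;*

(iii) *for every smooth regular solution, the grid error is $O(h^p)$ on all grids with largest step $h$;*

(iv) *$\Delta(t,h)=O(h^{p+1})$ uniformly in $t$ for every system (3) whose solution is polynomial on $[0,T]$.*

*Proof.* Clearly (ii) implies (iv). It implies (iii) by (6) and the discrete Grönwall lemma. Theorems 5 and 6 below show that (iv) and (iii) fail when (i) fails. It remains to prove that (i) implies (ii).

For the step from $\bar x(t)$, put

$$E_i=X_i-\bar x(t+c_ih),\qquad R_i=\Phi_t(X_i)-\dot{\bar x}(t+c_ih).$$

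Then $\|R_i\|\le\lambda\|E_i\|$, and $\|R_i-R_j\|\le\lambda\|E_i-E_j\|$ when $c_i=c_j$. Taylor expansion of $\dot{\bar x}$ at $t+c_ih$ gives, for each $q$,

$$E_i=h\sum_ja_{ij}R_j+\sum_{l=1}^q\frac{h^{l+1}}{l!}\,\delta_l(i)\,\bar x^{(l+1)}(t+c_ih)+O(h^{q+2}).\tag{7}$$

For a block $K$, let $R_K$ be one of the vectors $R_j$, $j\in K$. We claim that for every $q\ge1$,

$$R_i=O(h^{q+1})\quad(i\in G_q),\qquad R_i=R_K+O(h^{q+1})\quad(i\in K\in\mathcal K_q).\tag{8}$$

Since $R_j=O(h)$, formula (7) gives $E_i=O(h^2)$, which proves (8) for $q=1$. If (8) holds for $q$, the first term on the right of (7) equals

$$h\sum_{K\in\mathcal K_q}a_i(K)R_K+O(h^{q+2}).$$

Hence, up to $O(h^{q+2})$, the vector $E_i$ depends only on $(c_i,\sigma_{q+1}(i))$ and vanishes when $\sigma_{q+1}(i)=0$. This proves (8) for $q+1$.

The first part of $(C_p)$ yields $\Delta(t,h)=h\sum_ib_iR_i+O(h^{p+1})$. For $p=1$ we are done. For $p\ge2$, the second part of $(C_p)$ and (8) with $q=p-1$ give $\sum_ib_iR_i=O(h^p)$. ∎

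**Remark 2.1.** An explicit scheme with all $b_i>0$ has DGE order at most two. Indeed, $(C_3)$ would force $\mathcal K_2=\emptyset$, while the first stage with $c_i\ne0$ has $\delta_1(i)=-c_i^2/2$. So the classical fourth-order scheme has DGE order two. The fifth-order Dormand–Prince scheme [9, Section II.5] has DGE order three: there $\mathcal K_2=\{\{2\}\}$ and $b_2=0$, but $\{3\}\in\mathcal K_3$ and $b_3\ne0$.

Assigning separate orders to individual stages is an old device for obtaining sufficient conditions, see Cooper and Verner [6] and Cooper [5]. Spaces generated by the stage defects are used for the classical order in [10] and for stiff linear problems in [1]. The point of Theorem 4 is that its conditions are also necessary for the present class of problems.

## 3. Sharpness

Fix a scheme and let $r\ge1$ be the largest integer for which $(C_r)$ holds. It is finite because no quadrature with $s$ nodes is exact in degree $2s$. The numbers

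$$\beta=\sum_ib_ic_i^r-\frac1{r+1}\qquad\text{and}\qquad b(K),\quad K\in\mathcal K_r,$$

are not all zero. Let $\kappa>0$ be the largest of their moduli.

Both examples below have the state variables $\tau$, $y_l$ ($1\le l\le r$) and $v_{q,K}$ ($2\le q\le r$, $K\in\mathcal K_q$). Put

$$\eta_l=\sum_{j=1}^l\binom lj(-\tau)^{l-j}\Big(y_j-\frac{\tau^{j+1}}{j+1}\Big).$$

Let $z^q$ be the vector arranged like $\sigma_q(i)$, with $\eta_l$ in place of $\delta_l(i)$ and $v_{l,K}$ in place of $a_i(K)$, $K\in\mathcal K_l$. Give these entries the *weight* $l+1$. Thus the weight $w_\alpha$ of an entry $\alpha$ of $z^q$ satisfies $2\le w_\alpha\le q$. Let $\Lambda_h$ be the map that multiplies each entry $\alpha$ by $h^{w_\alpha}$.

Consider the system

$$\dot\tau=1,\qquad\dot y_l=\tau^l,\qquad\dot v_{q,K}=\varphi_{q,K}(\tau,z^q),\tag{9}$$

where the functions $\varphi_{q,K}$ are locally Lipschitz and $\varphi_{q,K}(\tau,0)=0$. Its solution from the origin is $\tau=t$, $y_l=t^{l+1}/(l+1)$, $v_{q,K}=0$. The system is triangular, so its stage equations have a unique solution even for an implicit scheme. The *top variables* $y_r$ and $v_{r,K}$ enter no right side.

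Take a step of length $h$ at time $t$, starting from exact values of all but the top variables. At stage $i$ we have $\tau=t+c_ih$. For $l<r$, the value of $\eta_l$ there is the error of the quadrature given by row $i$ on the function $t'\mapsto(t'-t-c_ih)^l$. That is,

$$\eta_l=h^{l+1}\delta_l(i).\tag{10}$$

The step is exact for $\tau,y_1,\dots,y_{r-1}$ and adds the error $\beta h^{r+1}$ to $y_r$.

Call the step *resonant* if

$$\varphi_{q,K}\big(t+c_ih,\Lambda_h\sigma_q(i)\big)=h^q\,\mathbf 1_K(i)\qquad\text{for all }q,K,i.\tag{11}$$

In a resonant step, (10) and induction on $q$ show that $z^q=\Lambda_h\sigma_q(i)$ and $v_{q,K}=h^{q+1}a_i(K)$ at stage $i$. The step therefore adds $h^{q+1}b(K)$ to $v_{q,K}$. For $q<r$ this is zero by $(C_r)$. So a resonant step commits errors only in the top variables, and the largest has modulus $\kappa h^{r+1}$.

**Theorem 5.** *There are a system (3) with polynomial solution on $[0,T]$ and a positive integer $\theta$ such that $\|\Delta(\theta h,h)\|\ge\kappa h^{r+1}$ for all small $h$.*

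*Proof.* Choose an integer $\theta>\max_i|c_i|$ such that

$$\sigma_r(i)_\alpha\,(\theta+c_j)^{w_\alpha}\ne\sigma_r(j)_\alpha\,(\theta+c_i)^{w_\alpha}$$

whenever $c_i\ne c_j$ and the two entries are not both zero. The two sides are different polynomials in $\theta$, so only finitely many values are excluded.

Put $\zeta_q(i)=\Lambda_{1/(\theta+c_i)}\sigma_q(i)$. This vector vanishes exactly for $i\in G_q$. It has a constant value $\zeta^K$ on each $K\in\mathcal K_q$, and by the choice of $\theta$, different blocks of $\mathcal K_q$ have different values. Take $\varepsilon>0$ smaller than the $\ell^1$-distances between distinct points of $\{0\}\cup\{\zeta^K\mid K\in\mathcal K_q\}$, for all $q\le r$. With $c_K$ the common abscissa of $K$, define

$$\varphi_{q,K}(\tau,z)=\frac1{\varepsilon(\theta+c_K)^q}\Big[\varepsilon\tau^q-\sum_\alpha\big|\tau^{q-w_\alpha}z_\alpha-\zeta^K_\alpha\tau^q\big|\Big]_+.$$

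Then $\varphi_{q,K}(\tau,0)=0$ for all real $\tau$. At $\tau=(\theta+c_i)h$ and $z=\Lambda_h\sigma_q(i)$, the bracket equals

$$\tau^q\big[\varepsilon-\|\zeta_q(i)-\zeta^K\|_1\big]_+=\varepsilon\tau^q\,\mathbf 1_K(i).$$

Hence the step at $t=\theta h$ is resonant, which gives the estimate.

It remains to write (9) in the form (3). Replace each $|a|$ by $2[a]_+-a$. Introduce one control for each positive part, using the fact that $u_j=[a]_+$ is equivalent to $0\le u_j\perp u_j-a\ge0$. Listing the inner positive parts first makes $L$ lower triangular with unit diagonal. (If there are no variables $v_{q,K}$, use a single idle control.) Along the solution the inner controls are $[-\zeta^K_\alpha t^q]_+$ and the outer ones are zero. They are continuous on $\mathbb R$ and polynomial for $t\ge0$. ∎

With a general $F$, the local errors can be made to accumulate.

**Theorem 6.** *There are a DGE with linear $f$ and $g$, a smooth regular solution that is polynomial, and grids with largest steps $h_j\to0$ on which the grid error is at least $\kappa h_j^r$. The grids can be taken uniform if no two abscissae of stages outside $G_r$ differ by a nonzero integer.*

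*Proof.* Let $P$ be a positive integer such that no two abscissae of stages outside $G_r$ differ by a nonzero multiple of $P$. Under the last assumption of the theorem, take $P=1$.

Put $|z|_*=\max_\alpha|z_\alpha|^{1/w_\alpha}$, so that $|\Lambda_hz|_*=h|z|_*$. Choose $R>1$ such that $1/R<|\sigma_r(i)_\alpha|^{1/w_\alpha}<R$ for all nonzero entries. For $K\in\mathcal K_q$, choose a Lipschitz function $\psi_{q,K}(\xi,z)\ge0$ which is $P$-periodic in $\xi$, vanishes unless $1/R<|z|_*<R$, and satisfies

$$\psi_{q,K}(c_i,\sigma_q(i))=\mathbf 1_K(i)\qquad\text{for all }i.$$

By the choice of $P$, a narrow periodic bump has these properties.

Fix an integer $M>R^2$, let $h_j=M^{-2j}$, and define

$$\varphi_{q,K}(\tau,z)=\sum_{j\ge1}h_j^q\,\psi_{q,K}\big(\tau/h_j,\Lambda_{1/h_j}z\big).$$

The $j$-th term vanishes unless $|z|_*\in I_j:=(h_j/R,Rh_j)$, and these intervals are disjoint. Since $w_\alpha\le q$, the terms have a common Lipschitz constant. Their sum equals their supremum, so it is Lipschitz too. It vanishes for $z=0$.

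Let $T=P$ and cut $[0,T]$ into $1/h_j$ intervals of length $Ph_j$. Divide each into one long step $h_j$ followed by $(P-1)M$ short steps $h_j/M$. Every long step is resonant, because only the $j$-th term contributes to (11).

In a short step, all $\varphi_{q,K}$ vanish at the stages. To see this by induction on $q$, note that the $v$-entries of $z^q$ are then zero. By (10), $|z^q|_*$ is either zero or lies in $(h_j/(MR),Rh_j/M)$, and this interval lies between $I_{j+1}$ and $I_j$.

Thus all but the top variables remain exact at the grid points. At time $T$, the error in $v_{r,K}$ is $b(K)h_j^r$, and the error in $y_r$ has modulus at least $|\beta|h_j^r$.

Finally, write (9) as $\dot x=\Phi(x)$, and put $u=(u',u'')$,

$$g(x,u)=u'',\qquad f(x,u)=(x-u',-u''),\qquad F(u)=\{(0,\Phi(u'))\}.$$

The mapping $f(x,\cdot)+F$ is a bijection with locally Lipschitz inverse, and $\bar u=(\bar x,\dot{\bar x})$ is polynomial. ∎

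This completes the proof of Theorem 4 and shows that $r$ is the DGE order. Uniform grids suffice in Theorem 6 whenever every nonzero row of $(a_{ij})$ has $c_i\in(0,1]$. This covers the schemes named in Remark 2.1 and the Gauss schemes. For an arbitrary scheme we have the following.

**Corollary 7.** *Suppose that the grid error is $O(h^p)$ on uniform grids for every system (3) with polynomial solution. Then the DGE order is at least $p-1$.*

*Proof.* Theorem 5 and (6) give $\|e_{\theta+1}\|+(1+Ch)\|e_\theta\|\ge\kappa h^{r+1}$. Hence $p\le r+1$. ∎

**Remark 3.1.** In both examples $f$ is affine in $u$, so a Newton step in $u$ solves the inclusion in (4) exactly from any starting point. The lower bounds of this paper therefore hold for every choice of predictors and any number of Newton corrections.

Test problems built around a prescribed smooth solution go back to Prothero and Robinson [13], where stiffness causes the loss of order. Here the Lipschitz constant is fixed. The loss also differs from the one studied for constrained optimal control in [7], where the control itself has limited smoothness.

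## 4. Lower bounds for the number of stages

The order conditions force a nested family of quadrature formulas.

**Lemma 8.** *Let the DGE order be at least $p\ge2$. For $k\ge2$, $i\in G_k$ and every polynomial $Q$ of degree less than $k$,*

$$\sum_{j\in G_{k-1}}a_{ij}Q(c_j)=\int_0^{c_i}Q(\xi)\,d\xi.\tag{12}$$

*The number $M$ of distinct nonzero abscissae of the stages in $G_{p-1}$ satisfies $2M+1\ge p$, that is, $M\ge\lfloor p/2\rfloor$.*

*Proof.* Since $\delta_l(i)=0$ for $l<k$, formula (12) holds with the sum taken over all $j$. A block $K\in\mathcal K_{k-1}$ contributes $a_i(K)Q(c_K)=0$ and can be omitted.

In the same way, $(C_p)$ gives $\sum_{j\in G_{p-1}}b_jQ(c_j)=\int_0^1Q$ for $\deg Q<p$. This identity fails for $Q(\xi)=\xi\prod_\gamma(\xi-\gamma)^2$, where $\gamma$ runs over the $M$ abscissae. Hence $2M+1\ge p$. ∎

**Theorem 9.** *Every $s$-stage scheme, explicit or implicit, has DGE order at most $s+1$. The $s$-stage Gauss scheme, whose classical order is $2s$, has DGE order $s+1$.*

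*Proof.* Suppose that the order is $p\ge s+2$, and let

$$\Omega(\xi)=\int_0^\xi\prod_{j=1}^s(\xi'-c_j)\,d\xi'.$$

By (12) with $k=p-1$, we have $\Omega(c_i)=0$ for $i\in G_{p-1}$. Also $\Omega'(c_i)=0$ and $\Omega(0)=0$. Counting zeros gives $s+1\ge2M+1\ge p$, a contradiction.

For the Gauss scheme, $\delta_l(i)=0$ for $l<s$. Hence $\mathcal K_1,\dots,\mathcal K_s$ are empty, and $(C_{s+1})$ holds. ∎

Below we use a standard fact. If a nonzero polynomial is orthogonal on an interval to all polynomials of degree less than $l$, with respect to a weight of constant sign, then it has at least $l$ distinct zeros inside that interval.

**Theorem 10.** *An explicit scheme of DGE order at least $p\ge2$ has*

$$s\ \ge\ \max\Big\{1+\Big\lfloor\frac{p^2}4\Big\rfloor,\ \frac{p^2}2-\frac2{\sqrt3}\,p^{3/2}\Big\}.$$

*Proof.* Let $N_k$ be the number of elements of $G_{k-1}\setminus G_k$. The first stage has $c_1=0$ and belongs to every $G_k$. By Lemma 8,

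$$s\ge1+\lfloor p/2\rfloor+\sum_{k=2}^{p-1}N_k.\tag{13}$$

Fix $k$ with $2\le k\le p-1$, and put

$$d=k-N_k,\qquad\omega(\xi)=\prod_{j\in G_{k-1}\setminus G_k}(\xi-c_j).$$

Let $\gamma_0=0$, and let $\gamma_1,\gamma_2,\dots$ be the distinct nonzero abscissae of the stages in $G_k$, in order of first appearance in $G_k$. There are at least $\lfloor p/2\rfloor$ of them. Put $\pi_l(\xi)=\prod_{j=0}^{l-1}(\xi-\gamma_j)$.

Let $1\le j\le l\le\lfloor p/2\rfloor$, and let $i$ be the first stage in $G_k$ with abscissa $\gamma_j$. Since the scheme is explicit, only earlier stages occur in (12). Those outside $G_k$ have abscissae among the zeros of $\omega$. Those in $G_k$ have abscissae among $\gamma_0,\dots,\gamma_{j-1}$. Thus $\omega\pi_l$ vanishes at all the nodes, and

$$\int_0^{\gamma_j}\omega\,\pi_l\,Q\,d\xi=0\qquad\text{for }0\le j\le l,\quad\deg Q<d-l.\tag{14}$$

The points $\gamma_0,\dots,\gamma_l$ divide their convex hull into $l$ open intervals, which we call *gaps*. On each gap $\pi_l$ has constant sign. Subtracting two of the identities (14), we see that each gap contains at least $d-l$ zeros of $\omega$.

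Now let $\mu\ge1$ be an integer with $2\mu-1\le\lfloor p/2\rfloor$, and consider the gaps of $\gamma_0,\dots,\gamma_{2\mu-1}$. Label each gap by the larger index $l$ of its two endpoints. It is then also a gap of $\gamma_0,\dots,\gamma_l$, so it contains at least $d-l$ zeros of $\omega$. No label is used more than twice, so the labels sum to at most

$$\mu+2\sum_{l=\mu+1}^{2\mu-1}l=3\mu^2-2\mu.$$

Since $\deg\omega=k-d$, we obtain $k-d\ge(2\mu-1)d-3\mu^2+2\mu$, that is,

$$d\le\frac k{2\mu}+\frac{3\mu}2-1=\sqrt{3k}-1+\frac3{2\mu}\Big(\mu-\sqrt{k/3}\Big)^2.\tag{15}$$

With $\mu=1$ this gives $N_k\ge\lfloor k/2\rfloor$. Then (13) yields

$$s\ge1+\sum_{k=2}^p\lfloor k/2\rfloor=1+\lfloor p^2/4\rfloor.$$

Next let $\mu\ge1$ be an integer nearest to $\sqrt{k/3}$. This choice is admissible: if $\mu\ge2$, then $k\ge7$ and $2\mu-1\le2\sqrt{k/3}\le k/2\le\lfloor p/2\rfloor$. Now (15) gives $N_k\ge k-\sqrt{3k}$, and (13) yields

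$$s\ge\frac{p+1}2+\frac{p(p-1)}2-1-\int_2^p\sqrt{3\xi}\,d\xi\ \ge\ \frac{p^2}2-\frac2{\sqrt3}\,p^{3/2}.\qquad∎$$

**Remark 4.1.** By Corollary 7, the bound $s\ge p^2/2-(2/\sqrt3)p^{3/2}-O(p)$ holds under a much weaker requirement. It is enough that the explicit scheme have grid error $O(h^p)$ on uniform grids for systems (3) with polynomial solutions.

For smooth vector fields and even $p$, extrapolation gives explicit schemes of order $p$ with $p^2/4+1$ stages [9, Section II.9]; see [10] for recent constructions. Theorem 10 shows that asymptotically twice this number is necessary when only the solution is smooth.

## 5. Runge–Kutta–Newton path-following

We now show that Theorem 10 is sharp up to the coefficient of $p^{3/2}$, and that one Newton step per stage is enough. The following estimate is claim (65) in the proof of [3, Theorem 20], whose hypotheses hold for every smooth regular solution.

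**Lemma 11.** *There are $\alpha,\nu>0$ such that, for $t\in[0,T]$, $x\in\mathbb B_{\alpha^2}(\bar x(t))$ and $v\in\mathbb B_\alpha(\bar u(t))$, the inclusion*

$$f(x,v)+D_uf(x,v)(u-v)+F(u)\ni0\tag{16}$$

*has a unique solution $u\in\mathbb B_\alpha(\bar u(t))$, and*

$$\|u-\bar u(t)\|\le\nu\big(\|v-\bar u(t)\|^2+\|x-\bar x(t)\|\big).$$

The nodes are obtained by reversing the argument of Theorem 10. Let $d_k$ be the largest integer $d$ with $d(d+1)/2\le k$. Then $d_k=\sqrt{2k}+O(1)$. Since $d(d+1)/2\ge2d-1$, we also have $k-d_k\ge\lfloor k/2\rfloor$.

**Lemma 12.** *Let $k\ge2$, $M\ge1$ and $0=\gamma_0<\gamma_1<\dots<\gamma_M\le1$. There is a set $\Gamma'$ of $k-d_k$ points in $(0,1)$, different from the $\gamma_j$, with the following property. For each $l=1,\dots,M$, some quadrature on $[0,\gamma_l]$ with nodes in $\Gamma'\cup\{\gamma_0,\dots,\gamma_{l-1}\}$ is exact for all polynomials of degree less than $k$.*

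*Proof.* Write $d=d_k$ and $N=k-d$, so that $N\ge d(d-1)/2$. Choose integers $m_j\ge[d-j]_+$ with $m_1+\dots+m_M=N$, and put $\pi_l(\xi)=\prod_{j=0}^{l-1}(\xi-\gamma_j)$. The $N$ homogeneous linear equations

$$\int_{\gamma_{j-1}}^{\gamma_j}\omega(\xi)\,\pi_j(\xi)\,\xi^i\,d\xi=0,\qquad1\le j\le M,\quad0\le i<m_j,$$

have a nonzero polynomial solution $\omega$ of degree at most $N$. It has at least $m_j$ distinct zeros in $(\gamma_{j-1},\gamma_j)$. Hence it has exactly $N$ zeros, all simple. Let $\Gamma'$ be the set of these zeros.

Let $\deg Q<d-l$. For $j\le l$, the polynomial $Q\pi_l/\pi_j$ has degree less than $d-j\le m_j$. Summing over $j=1,\dots,l$ gives $\int_0^{\gamma_l}\omega\pi_lQ=0$. By division with remainder, the interpolatory quadrature at the $N+l$ zeros of $\omega\pi_l$ is exact in all degrees less than $N+l+[d-l]_+$. This number is at least $k$. ∎

Fix $p\ge2$ and put $\Gamma_p=\{1\}$. Let $\Gamma_{p-1}$ consist of the $\lfloor p/2\rfloor$ interior nodes of the Radau quadrature on $[0,1]$ with fixed node $0$. This quadrature is exact up to degree $2\lfloor p/2\rfloor\ge p-1$. For $k=p-1,\dots,2$, obtain $\Gamma_{k-1}$ by applying Lemma 12 to the points of $\Gamma_k$. Finally put $\Gamma_0=\emptyset$.

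Then $|\Gamma_{k-1}|\ge\lfloor k/2\rfloor$ for $1\le k\le p$. Each pair $(k,\gamma)$ with $\gamma\in\Gamma_k$ comes with a quadrature on $[0,\gamma]$ that is exact in degrees less than $k$. Its nodes are among $0$, the points of $\Gamma_{k-1}$, and the points of $\Gamma_k$ below $\gamma$. For $k=1$ we use the left rectangle rule.

A step from $(x_j,u_j)$ runs through the pairs $(k,\gamma)$ in lexicographic order and computes three vectors for each.

1. $X_{k,\gamma}$ is $x_j$ plus $h$ times the quadrature of the pair. The values used are $g(x_j,u_j)$ at the node $0$, and $g(X_{k',\gamma'},U_{k',\gamma'})$ at a node $\gamma'\in\Gamma_{k'}$, where $k'\in\{k-1,k\}$.
2. $V_{k,\gamma}$ is the value at $\gamma$ of the interpolation polynomial which equals $u_j$ at $0$ and $U_{k-1,\gamma'}$ at each $\gamma'\in\Gamma_{k-1}$.
3. $U_{k,\gamma}$ solves (16) with $(x,v)=(X_{k,\gamma},V_{k,\gamma})$. We take the solution given by Lemma 11 for $t=t_j+\gamma h$.

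The new iterate is $(x_{j+1},u_{j+1})=(X_{p,1},U_{p,1})$. The number of evaluations of $g$ per step and the number of inclusions (16) per step both equal

$$\hat s(p)=1+\lfloor p/2\rfloor+\sum_{k=2}^{p-1}(k-d_k)=\frac{p^2}2-\frac{2\sqrt2}3\,p^{3/2}+O(p).\tag{17}$$

**Theorem 13.** *Let $(\bar x,\bar u)$ be a smooth regular solution and let $p\ge2$. Let $t_j=jh$ be a uniform grid, $x_0=0$ and $u_0=\bar u(0)+O(h^p)$. For all small $h$ the procedure is well defined, and*

$$\max_j\big(\|x_j-\bar x(t_j)\|+\|u_j-\bar u(t_j)\|\big)\le Ch^p.$$

*The underlying explicit scheme has $\hat s(p)$ stages and DGE order at least $p$.*

*Proof.* Put $e=\|x_j-\bar x(t_j)\|$ and $\varepsilon=e+\|u_j-\bar u(t_j)\|$, and suppose that $\varepsilon\le h$. We show by induction over the pairs that

$$\begin{aligned}\|X_{k,\gamma}-\bar x(t_j+\gamma h)\|&\le e+C(h\varepsilon+h^{k+1}),\\ \|U_{k,\gamma}-\bar u(t_j+\gamma h)\|&\le C(e+h\varepsilon+h^{k+1}).\end{aligned}\tag{18}$$

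By the induction hypothesis, each value of $g$ used for $X_{k,\gamma}$ differs from the corresponding value of $\dot{\bar x}$ by at most $C(\varepsilon+h^k)$. The quadrature error for $\dot{\bar x}$ is $O(h^{k+1})$. This gives the first inequality.

Since $\bar u$ is smooth, interpolation gives

$$\|V_{k,\gamma}-\bar u(t_j+\gamma h)\|\le C\big(\varepsilon+h^k+h^{\lfloor k/2\rfloor+1}\big).$$

The square of the right side is at most $C(h\varepsilon+h^{k+1})$. For small $h$, Lemma 11 applies and yields the second inequality.

Let $C_0\ge1$ be the constant in (18) for the pair $(p,1)$, and put

$$\mu_j=\max\big\{\|x_j-\bar x(t_j)\|,\ \|u_j-\bar u(t_j)\|/C_0\big\}.$$

Then $\varepsilon\le(1+C_0)\mu_j$, and (18) gives $\mu_{j+1}\le(1+Ch)\mu_j+Ch^{p+1}$. Hence $\mu_{j+1}\le Ch^p$, with $C$ independent of $j$, provided that $\varepsilon\le h$ at all steps up to $j$. Since $p\ge2$, this proviso propagates by induction for small $h$. The error estimate follows.

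Finally, suppose that the controls are computed exactly, as in (4). The same induction applies, with Lemma 3 giving the second inequality in (18). Taking $e=\varepsilon=0$ shows that the local error is $O(h^{p+1})$. ∎

**Corollary 14.** *The bounds (5) hold. In particular, $s(p)=p^2/2-\Theta(p^{3/2})$. Moreover, $s(p)=1,2,3,5,7$ for $p=1,\dots,5$.*

*Proof.* Combine Theorems 10 and 13 with (17). For $2\le p\le5$ we have $\hat s(p)=1+\lfloor p^2/4\rfloor$. The Euler scheme settles $p=1$. ∎

Lemma 12 adapts the simultaneous Gaussian quadrature of Borges [2], and its count of zeros is the classical one for Angelesco systems, see [11]. Gaining one order per sweep is the principle of Picard iteration. With arbitrary nodes that iteration takes $1+p(p-1)/2$ stages, so Theorem 10 shows that this familiar count is asymptotically optimal for DGEs.

We have not determined the coefficient of $p^{3/2}$; the two values in (5) are about $1.15$ and $0.94$. The lower bounds concern Runge–Kutta schemes with fixed coefficients, and the dimension of the examples depends on the scheme. No such barrier is claimed for multistep methods.

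**An example.** For the classical fourth-order scheme, three states and one control are enough to exhibit the loss of order. Let $\epsilon\ge0$ and consider

$$\dot x_1=1,\quad\dot x_2=x_1,\quad\dot x_3=u,\qquad0\le u\perp u-x_2+\tfrac12x_1^2+\epsilon\ge0.$$

The solution is $\bar x(t)=(t,t^2/2,0)$, $\bar u\equiv0$. The scheme reproduces $x_1$ and $x_2$ exactly at the grid points. At its four stages, $x_2-x_1^2/2$ equals $0,\,-h^2/8,\,h^2/8,\,0$. The third stage has weight $1/3$, so on a uniform grid the error in $x_3$ at time $T$ is exactly

$$\frac T3\Big[\frac{h^2}8-\epsilon\Big]_+.$$

For $\epsilon=0$ this is $Th^2/24$. For $\epsilon>0$ strict complementarity holds and the loss of order eventually disappears, but only once $h\le\sqrt{8\epsilon}$.
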